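\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PL}{\mathcal{PL}}
\newcommand{\BTL}{\mathcal{BTL}}
\newcommand{\poprank}{\operatorname{PopRank}}
\newcommand{\cyc}{\operatorname{cyc}}
\newcommand{\cx}{\le_{\mathrm{cx}}}

\title{From Bradley-Terry to Plackett-Luce by Popping Triangles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A weight vector on $n$ items determines two random points of the permutahedron with a common mean. One is the vector of positions in a Plackett-Luce ranking. The other records the losses of each item in a Bradley-Terry-Luce tournament, whose games are independent. The main lemma in the bandit analysis of Ailon, Hatano and Takimoto (2013) says that the ranking has at least the variance of the tournament in every direction.

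We ask whether the ranking is in fact an unbiased rounding of the tournament, and show that it is. Our algorithm repeatedly takes a suitably chosen cyclic triangle, draws one of its vertices with probability proportional to strength, puts that vertex in the middle, and orders the other two by a fair coin. On every tournament it stops in expected time $O(n^3)$ and preserves the expected score of every item. On a Bradley-Terry-Luce tournament its output is exactly Plackett-Luce. Hence the variance inequality extends to all convex functions.

We also prove that the comparison reverses when the tournament is dilated about its mean by a factor of $n-1$, and that this factor is optimal for every $n$. As an application, we determine exactly the worst case mix loss regret of Plackett-Luce sampling over the permutahedron.
\end{abstract}

\section{Introduction}

Suppose that $n$ players of given strengths compete in one of two formats. In a \emph{league}, every two players meet once, the games are independent, and the odds in each game are the ratio of the strengths. This is the Bradley-Terry-Luce model. In a \emph{race}, the players finish one at a time, and the next finisher is drawn from those remaining with probability proportional to strength. This is the Plackett-Luce model. In both formats we record how many opponents defeated each player.

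A given player defeats another with the same probability in the two formats, so the two vectors of standings have the same mean. Ailon, Hatano and Takimoto \cite{AHT} needed a finer comparison. Their bandit algorithm has to play permutations, and draws them from the race. Their potential function, on the other hand, is the partition function of the league. They connect the two by proving that no linear function of the standings has larger variance in the league than in the race.

An inequality of this kind would have a simple explanation if the race were the league plus conditionally unbiased noise. This suggests the following question. \emph{After seeing the results of the league, can we draw a ranking that preserves the standing of every player in expectation, and that is distributed, overall, exactly as the race?} Either requirement is easy to meet without the other. We show that one local rule meets both.

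\section{Results, Techniques and Contribution}

Our main result, Theorem~\ref{thm:main}, is a positive answer, given by an algorithm that we call $\poprank$. It is a form of insertion sort, which re-orients cyclic triangles at random until the new item fits into the list. The expected number of re-orientations equals the number of cyclic triangles in the input. Unbiasedness is built into each step. The difficulty is to identify the output distribution, because a step can create new cycles and can reorder items that were already sorted. We do so in Lemma~\ref{lem:insert}, by an identity between linear combinations of words, which lets us cancel the contribution of the unsorted states without computing it.

The theorem implies that the tournament is below the ranking in \emph{convex order}: every convex function of the standings has at least as large a mean under Plackett-Luce. As far as we know, the strongest earlier comparison for general weights is Lemma~2 of \cite{AHT}, which is the case of convex quadratics. Its proof expands a square and reduces to triples of items, a reduction that is specific to degree two. Even for $n=3$, the pairwise marginals and the variance inequality do not imply convex order (Section~\ref{sec:limits}).

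Our second result, Theorem~\ref{thm:cx}, completes the comparison. The centered ranking lies, in convex order, between the centered tournament and $n-1$ times the centered tournament, and both constants are optimal. In Section~\ref{sec:cons} we deduce that the worst case mix loss regret of Plackett-Luce sampling at learning rate $\eta$ is exactly $\binom n2\eta^{-1}\log 2$, with no restriction on the size of the losses. (We do not claim a new bound for the bandit game itself.) We also show that the form of domination that $\poprank$ yields characterizes Bradley-Terry-Luce among tournaments with independent games.

We note earlier work on each of the two requirements. That the standings of a tournament lie in the permutahedron goes back to Landau \cite{Landau}. Any point of that polytope can be rounded to a vertex without bias in time $O(n\log n)$ \cite{YHKTT}. Aldous and Kolesnik \cite{AK} obtain such a rounding from the theorems of Strassen \cite{Strassen} and Birkhoff; see also \cite{GJT}. The convex order in \cite{AK} is one dimensional, and compares the mean score of a random player with the uniform distribution. These roundings do not prescribe the law of the output on a random input, although for equal strengths any rounding can be symmetrized to answer our question. As for the second requirement, Ailon \cite{Ailon} shows that QuickSort with Bradley-Terry-Luce comparisons has the pairwise marginals of Plackett-Luce, and Fotakis et al.\ \cite{FKT} use such comparisons to draw an item exactly in proportion to its strength. Neither aims to preserve the scores of a given tournament.

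The word \emph{popping} is borrowed from Wilson's cycle popping \cite{Wilson}, which was generalized to partial rejection sampling by Guo, Jerrum and Liu \cite{GJL}. Those methods produce a product distribution conditioned on the absence of bad events. Here, conditioning on transitivity would give the exponential weights distribution over permutations used in \cite{CBL}, which in general differs from Plackett-Luce and has a different mean. Our resampling rule differs from theirs in that one of the games is replayed with its odds \emph{reversed}; see (\ref{eq:pair}).

\section{Definitions and Problem Statement}

Let $V=[n]$ with $n\ge2$. A \emph{tournament} $A$ specifies a winner for each pair of distinct items. We write $u\prec_A v$ if $u$ beats $v$, and $[u,v]_A$ for the indicator of this event. The \emph{position vector} $r_A\in\R^n$ is defined by
$$ r_A(v)=1+\sum_{u\ne v}[u,v]_A\ .$$
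We identify a permutation $\pi$ with the transitive tournament in which $u$ beats $v$ when $\pi(u)<\pi(v)$. Then $r_\pi=\pi$. The number of cyclic triangles of $A$ is denoted $\cyc(A)$.

Given $w\in\R^n$, the \emph{strength} of $u$ is $a_u=e^{w(u)}$. We put $a(S)=\sum_{u\in S}a_u$ and $p_{uv}=a_u/(a_u+a_v)$. Under the distribution $\BTL(w)$ on tournaments, $u$ beats $v$ with probability $p_{uv}$, independently over pairs. Under the distribution $\PL(w)$ on permutations, positions $1,2,\dots,n$ are filled in turn, each by a remaining item drawn with probability proportional to its strength.

Equivalently, $\PL(w)$ sorts the items in decreasing order of $w(u)$ plus independent Gumbel noise \cite{Marden,Yellott}. Hence its restrictions to disjoint sets of items are independent, and each is Plackett-Luce with the inherited strengths. In particular $u\prec_\pi v$ has probability $p_{uv}$, so that $\pi\sim\PL(w)$ and $A\sim\BTL(w)$ satisfy
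$$\E[\pi]=\E[r_A]=:\mu\ .$$

For bounded random vectors, $X\cx Y$ means that $\E f(X)\le \E f(Y)$ for all convex $f$. This relation is preserved under sums of independent vectors, as one sees by replacing the summands one at a time. We will also use a larger class of test functions. Let $Z_n$ be the set of position vectors of tournaments on $V$, and let $e_1,\dots,e_n$ be the standard basis. Call $f:Z_n\to\R$ \emph{pair-convex} if
$$ f(y+d)+f(y-d)\ge 2f(y)\quad\text{whenever } d=e_u-e_v \text{ and } y,\ y+d,\ y-d\in Z_n\ .$$
The restriction of a convex function to $Z_n$ is pair-convex.

Our problem is to find a randomized map $A\mapsto\pi$, which may depend on $w$, that satisfies $\E[\pi\mid A]=r_A$ and takes $\BTL(w)$ to $\PL(w)$. Below, $x'y$ is the inner product, and $S-u$ stands for $S\setminus\{u\}$.

\section{Algorithm $\poprank$ and its Guarantee}

Algorithm~\ref{alg:main} changes the tournament by means of a single operation.

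\paragraph{Popping a Cyclic Triangle:}
Draw one of the three vertices, $m$, with probability proportional to its strength. Name the other two $x$ and $y$ by a fair coin. Re-orient the three edges so that $x\prec m$, $m\prec y$ and $x\prec y$. Leave all other edges as they are.

\begin{algorithm}[t]
\caption{Algorithm $\poprank(A,w)$}\label{alg:main}
\begin{algorithmic}[1]
\STATE given: a tournament $A$ on $[n]$, a weight vector $w\in\R^n$
\STATE let $L$ be the list whose only entry is item $1$
\FOR{$k=2,\dots,n$}
\WHILE{some $u$ immediately precedes some $v$ in $L$, with $k\prec_A u$ and $v\prec_A k$}
\STATE take the last such pair $u,v$ in $L$, and pop the triangle $\{u,v,k\}$ of $A$
\STATE if now $v\prec_A u$, swap $u$ and $v$ in $L$
\ENDWHILE
\STATE insert $k$ into $L$, after the items that beat it and before the items it beats
\ENDFOR
\RETURN the permutation $\pi$ listed by $L$
\end{algorithmic}
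\end{algorithm}

\medskip
During stage $k$, the restriction of $A$ to $[k-1]$ is the transitive tournament listed by $L$. Indeed, a pop changes at most one edge of this restriction, and that edge joins neighbors in $L$. The triangle being popped is therefore the cycle $k\prec u\prec v\prec k$. When the loop ends, the items that beat $k$ form a prefix of $L$, so the insertion is well defined and $A$ is transitive on $[k]$.

\begin{thm}\label{thm:main}
Let $w\in\R^n$, and let $\pi$ be the output of $\poprank(A,w)$.
\begin{enumerate}
\item[(i)] For every fixed tournament $A$, the expected number of pops is $\cyc(A)$, and the expected running time is $O(n^2+\cyc(A))=O(n^3)$. Moreover, $\E[\pi]=r_A$, and $\E f(\pi)\ge f(r_A)$ for every pair-convex $f$.
\item[(ii)] If $A\sim\BTL(w)$, then $\pi\sim\PL(w)$.
\end{enumerate}
\end{thm}

In the running time, arithmetic operations and random draws have unit cost.

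\begin{proof}
(i) Each vertex of a cyclic triangle loses one game inside the triangle. After a pop, $x,m,y$ lose $0,1,2$ of these games, respectively. Thus, conditionally on the past and on $m$, a pop adds $\pm(e_y-e_x)$ to the position vector, with a fair sign.

A triangle is transitive exactly when one of its vertices loses to both others, and that vertex is then unique. This gives the classical formula \cite{KBS}
$$\cyc(A)=\binom n3-\sum_{v\in V}\binom{r_A(v)-1}{2}=C_n-\frac12\|r_A\|_2^2\ ,$$
where $C_n$ depends on $n$ only, because $\sum_v r_A(v)$ does. A pop increases $\|r_A\|_2^2$ by $2$ in conditional expectation, and so decreases $\cyc(A)$ by $1$ in conditional expectation.

Let $N\le\infty$ be the total number of pops, and let $A_t$ be the tournament after $\min(t,N)$ pops. We have shown that
$$\E[\min(t,N)]=\cyc(A)-\E[\cyc(A_t)]\le\cyc(A)\ .$$
Hence $N$ is almost surely finite, and $A_t=\pi$ for all large $t$. Letting $t\to\infty$ gives $\E[N]=\cyc(A)$. If $f$ is pair-convex, then $f(r_{A_t})$ is a bounded submartingale, so $\E f(\pi)\ge f(r_A)$. Applying this to the coordinate functions and their negatives gives $\E[\pi]=r_A$.

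To implement a stage, scan the adjacent pairs of $L$ from last to first. A pop affects only the current pair and the two pairs that overlap it, so after a pop it suffices to move the scan back by one pair. Stage $k$ then takes time $O(k)$, plus $O(1)$ per pop.

(ii) We need the following description of one stage. Its proof is given in Section~\ref{sec:insert}.

\begin{lem}\label{lem:insert}
Suppose that at the start of stage $k$ the list $L$ is Plackett-Luce on $[k-1]$, and that each $u<k$ beats $k$ with probability $p_{uk}$, independently of the other such games and of $L$. Then at the end of the stage, $L$ is Plackett-Luce on $[k]$.
\end{lem}

The stages before $k$ neither read nor change an edge incident to $k$. So if $A\sim\BTL(w)$, then at the start of stage $k$ these edges have their original distribution and are independent of $L$. Part (ii) follows from the lemma by induction on $k$.
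\end{proof}

\subsection{Proof of Lemma~\ref{lem:insert}}\label{sec:insert}

Write $c=a_k$. For $S\subseteq[k-1]$, a \emph{word over $S$} lists each $u\in S$ once, either as the letter $u^+$ (meaning that $u$ beats $k$) or as the letter $u^-$ (meaning that $k$ beats $u$). A word thus encodes a tournament on $S\cup\{k\}$ that is transitive on $S$. A \emph{defect} is a pair of consecutive letters of the form $u^-v^+$. A word without defects is \emph{sorted}. The sorted words over $S$ are the rankings of $S\cup\{k\}$.

We write distributions as formal linear combinations of words, and extend concatenation of words over disjoint sets bilinearly. The while loop replaces the last defect, whether it is $u^-v^+$ or $v^-u^+$, by a sample from
\begin{equation}\label{eq:nu}
\nu_{uv}=\frac{a_u(v^+u^++u^-v^-)+a_v(u^+v^++v^-u^-)+c\,(u^+v^-+v^+u^-)}{2(a_u+a_v+c)}\ .
\end{equation}
The three groups of terms correspond to the middle vertex being $u$, $v$ or $k$.

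This loop can be run on a word over any $S$, and it stops almost surely by the argument for Theorem~\ref{thm:main}(i). Let $K$ be the linear map that sends a word to the distribution of the sorted word at which the loop stops. Clearly $K$ fixes sorted words. Also, for a letter $x$ and a word $\xi$,
\begin{equation}\label{eq:tail}
K(x\,\xi)=K\bigl(x\,K(\xi)\bigr)\ .
\end{equation}
Indeed, as long as the part following $x$ has a defect, the last defect lies in that part, and popping it does not involve $x$. So the loop begins by sorting $\xi$, exactly as it would in the absence of $x$.

\paragraph{The distributions involved.}
Let $F_S$ be the Plackett-Luce distribution on $S\cup\{k\}$, written as a combination of sorted words over $S$. Let $P_S$ be the Plackett-Luce distribution on $S$, with a minus sign on every letter. Both $F_\emptyset$ and $P_\emptyset$ are the empty word. Conditioning on the first item of the ranking gives
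\begin{align}
a(S)\,P_S&=\sum_{u\in S}a_u\,u^-P_{S-u}\ ,\label{eq:P}\\
(a(S)+c)\,F_S&=c\,P_S+\sum_{u\in S}a_u\,u^+F_{S-u}\ .\label{eq:F}
\end{align}
A game between $u$ and $k$, and the same game with reversed odds, are represented by
$$ b_u=\frac{a_u\,u^++c\,u^-}{a_u+c}\ ,\qquad \bar b_u=\frac{c\,u^++a_u\,u^-}{a_u+c}\ .$$
Let $I_S$ be the distribution of a Plackett-Luce list of $S$ with independent games against $k$. Thus $I_\emptyset$ is the empty word, and
\begin{equation}\label{eq:I}
a(S)\,I_S=\sum_{u\in S}a_u\,b_u\,I_{S-u}\ .
\end{equation}
We must prove that $K(I_S)=F_S$. Define
$$M_S=\sum_{u\in S}a_u\,b_u\,F_{S-u}\ .$$
It suffices to prove that, for every $S$,
\begin{equation}\label{eq:goal}
K(M_S)=a(S)\,F_S\ .
\end{equation}
For if $S\neq\emptyset$ and $K(I_{S-u})=F_{S-u}$ for all $u\in S$, then (\ref{eq:I}) and (\ref{eq:tail}) give $a(S)K(I_S)=K(M_S)$. The lemma therefore follows from (\ref{eq:goal}) by induction on $|S|$.

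\paragraph{An identity for one pop.}
Expanding the products and comparing with (\ref{eq:nu}), we get
\begin{equation}\label{eq:pair}
\bar b_u b_v+\bar b_v b_u=\theta\,(u^-v^++v^-u^+)+2(1-\theta)\,\nu_{uv}\ ,
\end{equation}
where
$$\theta=\frac{a_ua_v}{(a_u+c)(a_v+c)}\ ,\qquad 1-\theta=\frac{c\,(a_u+a_v+c)}{(a_u+c)(a_v+c)}\ .$$
Let $\xi$ be a sorted word containing neither $u$ nor $v$. The only defect of $u^-v^+\xi$ is its first pair of letters, and the same holds for $v^-u^+\xi$. Hence $K$ maps each of these two words to $K(\nu_{uv}\xi)$. By (\ref{eq:pair}),
\begin{equation}\label{eq:Kpair}
K\bigl((u^-v^++v^-u^+)\,\xi\bigr)=K\bigl((\bar b_ub_v+\bar b_vb_u)\,\xi\bigr)\ .
\end{equation}

\paragraph{An identity for Plackett-Luce.}
Fix $S$ and write $\alpha=a(S)$. Define
$$ Q_S=\sum_{u\in S}a_u(\alpha-a_u)\,\bar b_u\,F_{S-u}\ ,\qquad
R_S=\sum_{u\in S}\ \sum_{v\in S-u}a_ua_v\,u^-v^+F_{S-u-v}\ .$$
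Comparing the coefficients of $u^+$ and of $u^-$ shows that
$$(\alpha+c)\,b_u+(\alpha-a_u)\,\bar b_u=\alpha\,u^++(\alpha-a_u+c)\,u^-\ .$$
We use this, then (\ref{eq:F}) for $S-u$, and finally (\ref{eq:P}) and (\ref{eq:F}) for $S$, to obtain
\begin{align}
(\alpha+c)M_S+Q_S
&=\alpha\sum_{u\in S}a_u\,u^+F_{S-u}+\sum_{u\in S}a_u(\alpha-a_u+c)\,u^-F_{S-u}\nonumber\\
&=\alpha\sum_{u\in S}a_u\,u^+F_{S-u}+c\sum_{u\in S}a_u\,u^-P_{S-u}+R_S\nonumber\\
&=\alpha(\alpha+c)\,F_S+R_S\ .\label{eq:key}
\end{align}

\paragraph{The cancellation.}
We now prove (\ref{eq:goal}) by induction on $|S|$. For $S=\emptyset$, both sides are zero. For $S\ne\emptyset$, note that $a_ua_vF_{S-u-v}$ is symmetric in $u,v$ and is a combination of sorted words. So (\ref{eq:Kpair}) applies to each unordered pair in $R_S$, and gives
$$K(R_S)=K\Bigl(\sum_{u\in S}\ \sum_{v\in S-u}a_ua_v\,\bar b_u\,b_v\,F_{S-u-v}\Bigr)
=K\Bigl(\sum_{u\in S}a_u\,\bar b_u\,M_{S-u}\Bigr)\ .$$
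By (\ref{eq:tail}), we may replace $M_{S-u}$ in the last expression by $K(M_{S-u})$, which equals $(\alpha-a_u)F_{S-u}$ by the induction hypothesis. Therefore $K(R_S)=K(Q_S)$. When we apply $K$ to (\ref{eq:key}), these two terms cancel. Since $K(F_S)=F_S$, what remains is
$$(\alpha+c)\,K(M_S)=\alpha(\alpha+c)\,F_S\ .$$
This proves (\ref{eq:goal}), and with it the lemma. \qed

\section{A Sharp Two-Sided Comparison in Convex Order}

In this section $A\sim\BTL(w)$ and $\pi\sim\PL(w)$. Theorem~\ref{thm:main} shows that $\pi$ is more spread out than $r_A$. We now determine by how much. The argument splits $V$ into pairs, and when $n$ is odd it needs one block of three items. We treat that block first.

\begin{lem}\label{lem:three}
If $n=3$, then $\frac12(\pi-\mu)\cx r_A-\mu$.
\end{lem}

\begin{proof}
Fix a convex $f$. We must show that $\E f(\frac{\pi+\mu}2)\le\E f(r_A)$. Let $o=(2,2,2)$, and write $[xyz]$ for the position vector of the ranking $x\prec y\prec z$. With $W=a(V)$, its probability is $p[xyz]=a_xa_y/(W(a_y+a_z))$. Put
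$$J(\sigma,\rho)=f(\sigma)+f(\rho)-2f\Bigl(\frac{\sigma+\rho}2\Bigr)\ge0\ ,$$
and, for $\{x,y,z\}=V$,
$$D_y=J([xyz],[zyx])=f([xyz])+f([zyx])-2f(o)\ .$$

Each of the two cyclic tournaments has probability
$$\tau=\frac{a_1a_2a_3}{(a_1+a_2)(a_1+a_3)(a_2+a_3)}\ .$$
The algorithm pops once on these inputs and leaves the other inputs unchanged. By Theorem~\ref{thm:main}(ii),
\begin{equation}\label{eq:gap3}
\E f(\pi)-\E f(r_A)=\tau\sum_{y\in V}\frac{a_y}{W}D_y\ .
\end{equation}
On the other hand, let $\tilde\pi$ be an independent copy of $\pi$. By Jensen's inequality,
\begin{equation}\label{eq:gain}
\E f(\pi)-\E f\Bigl(\frac{\pi+\mu}2\Bigr)\ge \E f(\pi)-\E f\Bigl(\frac{\pi+\tilde\pi}2\Bigr)
=\sum_{\{\sigma,\rho\}}p(\sigma)p(\rho)J(\sigma,\rho)\ ,
\end{equation}
where the sum is over unordered pairs of distinct rankings.

To each $y\in V$ assign the three pairs
$$\{[xyz],[zyx]\},\qquad \{[xyz],[yzx]\},\qquad \{[zyx],[yxz]\}\ .$$
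The nine pairs obtained are distinct: they are the three reversals and the six rotations. Their coefficients $p(\sigma)p(\rho)$ are, respectively,
$$\frac{\tau a_y(a_x+a_z)}{W^2}\ ,\qquad \frac{\tau a_y(a_x+a_y)}{W^2}\ ,\qquad \frac{\tau a_y(a_z+a_y)}{W^2}\ .$$
The last two are at least $\tau a_y^2/W^2$. Since $[xyz]+[yzx]=[yxz]+o$, convexity gives
$$J([xyz],[yzx])\ge f([xyz])+f([yzx])-f([yxz])-f(o)\ .$$
Adding the same inequality with $x$ and $z$ exchanged, we get
$$J([xyz],[yzx])+J([zyx],[yxz])\ge D_y\ .$$
So the pairs assigned to $y$ contribute at least $\tau a_y(a_x+a_z+a_y)D_y/W^2=\tau a_yD_y/W$ to (\ref{eq:gain}). All other terms are nonnegative, and comparison with (\ref{eq:gap3}) finishes the proof.
\end{proof}

\begin{thm}\label{thm:cx}
For every $n\ge2$ and $w\in\R^n$,
$$ r_A-\mu\ \cx\ \pi-\mu\ \cx\ (n-1)(r_A-\mu)\ .$$
The left relation fails for every $w$ if $r_A-\mu$ is multiplied by any $\lambda>1$. The right relation fails for some $w$ if $n-1$ is replaced by any $\lambda\in[0,n-1)$.
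\end{thm}

\begin{proof}
The left relation follows by averaging Theorem~\ref{thm:main}(i) over $A$ and using part (ii).

For the right relation we average over partitions, following Hoeffding's treatment of $U$-statistics \cite{Hoeffding}. For $B\subseteq V$, let
$$Y_B(A)=\sum_{\{u,v\}\subseteq B}\bigl([u,v]_A-p_{uv}\bigr)(e_v-e_u)\ ,$$
and define $Y_B(\pi)$ in the same way. The summand is symmetric in $u,v$, and $Y_B$ is the centered position vector of the restriction to $B$, padded with zeros. Let $\mathcal B$ be a partition of $V$ into pairs, together with one triple if $n$ is odd. Put
$$X_{\mathcal B}=(n-1)\sum_{B\in\mathcal B}\frac{Y_B(\pi)}{|B|-1}\ .$$

For fixed $\mathcal B$, the summands are independent. Each satisfies $Y_B(\pi)/(|B|-1)\cx Y_B(A)$: for a pair the two sides have the same law, and for the triple this is Lemma~\ref{lem:three}. Hence
\begin{equation}\label{eq:blocks}
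X_{\mathcal B}\ \cx\ (n-1)\sum_{B\in\mathcal B}Y_B(A)\ \cx\ (n-1)\,Y_V(A)\ .
\end{equation}
The second step holds because the games between different blocks add an independent vector of mean zero.

Now draw $\mathcal B$ uniformly among such partitions, independently of $\pi$. View $X_{\mathcal B}$ as a combination of the $\binom n2$ terms $Y_{\{u,v\}}(\pi)$. The coefficients sum to $(n-1)\sum_B|B|/2=\binom n2$, and by symmetry they have equal means. So each has mean $1$, and $\E[X_{\mathcal B}\mid\pi]=\pi-\mu$. Jensen's inequality and (\ref{eq:blocks}) give the right relation.

It remains to prove optimality. For $\lambda>1$, take $f(y)=\max\{0,\,y(1)-(n-\mu(1))\}$. Then $f(\pi-\mu)=0$ always. But $f(\lambda(r_A-\mu))>0$ when item $1$ loses all its games, which has positive probability.

For $0\le\lambda<n-1$, give item $n$ strength $\varepsilon$ and all other items strength $1$, so that $n-\mu(n)=O(\varepsilon)$. Take $f(y)=\max\{0,\,-y(n)-\lambda\}$. Considering the event $\pi(n)=1$, we get
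$$\E f(\pi-\mu)\ge\frac{\varepsilon}{n-1+\varepsilon}\bigl(n-1-\lambda-O(\varepsilon)\bigr)\ .$$
In contrast, $f(\lambda(r_A-\mu))$ vanishes unless item $n$ wins at least two games, so its mean is $O(\varepsilon^2)$. The relation therefore fails for small $\varepsilon$.
\end{proof}

\section{Consequences and Limitations}\label{sec:cons}

\subsection{Exponential Moments and the Mix Loss}

By Theorem~\ref{thm:cx}, for all $w,s\in\R^n$,
\begin{equation}\label{eq:mgf}
\E_{A\sim\BTL(w)}\bigl[e^{-r_A's}\bigr]\le\E_{\pi\sim\PL(w)}\bigl[e^{-\pi's}\bigr]\ .
\end{equation}
Equivalently, for all positive $x_1,\dots,x_n$,
$$\prod_{u<v}\frac{a_ux_u+a_vx_v}{a_u+a_v}\ \le\ \E_{\pi\sim\PL(w)}\prod_{v\in V}x_v^{\,n-\pi(v)}\ ,$$
a weighted inequality of Muirhead type. The analysis in \cite{AHT} passes from tournaments to permutations after a second order expansion, which requires the exponent to be small. Inequality (\ref{eq:mgf}) allows this step for exponents of any size.

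We state the outcome in terms of the \emph{mix loss}, the quantity on which analyses of exponential weights are usually built (see e.g.\ \cite{REGK}). Given $\eta>0$ and $s_1,\dots,s_T\in\R^n$, let $w_t=\eta\sum_{i\le t}s_i$ and
$$m_t=-\frac1\eta\log\E_{\pi\sim\PL(w_{t-1})}\bigl[e^{-\eta\pi's_t}\bigr]\ .$$

\begin{cor}
For every $n\ge2$ and $\eta>0$,
$$\sup_{T,\ s_1,\dots,s_T\in\R^n}\ \Bigl(\sum_{t=1}^Tm_t-\min_\pi\sum_{t=1}^T\pi's_t\Bigr)=\binom n2\frac{\log2}{\eta}\ .$$
\end{cor}

\begin{proof}
We use the potential of \cite{Ailon,AHT}, in the form $\Psi(w)=\log\sum_Ae^{-r_A'w}$, where the sum is over all tournaments. The probability of $A$ under $\BTL(w)$ is proportional to $\prod_va_v^{\,n-r_A(v)}$, and hence equals $e^{-r_A'w-\Psi(w)}$. So the left side of (\ref{eq:mgf}) is $e^{\Psi(w+s)-\Psi(w)}$, and
$$\eta m_t\le\Psi(w_{t-1})-\Psi(w_t)\ .$$
Sum over $t$. Since $\Psi(0)=\binom n2\log2$ and $\Psi(w_T)\ge-\min_\pi\pi'w_T$, we get the upper bound.

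For the lower bound, fix $z\in\R^n$ and let every $s_t$ equal $z/(\eta T)$. The mean of $\PL(w)$ is $-\nabla\Psi(w)$, so $\eta m_t=-\nabla\Psi(w_{t-1})'z/T+O(T^{-2})$, uniformly in $t$. Therefore $\eta\sum_tm_t\to\Psi(0)-\Psi(z)$ as $T\to\infty$. Now take $z=\beta\cdot(1,2,\dots,n)$ with $\beta>0$. The unique tournament that minimizes $r_A'z$ is the transitive one in which every game is won by the item with larger $z$. Hence $\Psi(z)+\min_\pi\pi'z\to0$ as $\beta\to\infty$.
\end{proof}

\subsection{The Role of the Two Models}\label{sec:limits}

Theorem~\ref{thm:main} gives domination for all pair-convex functions, and it applies to every subset of the items. This property singles out Bradley-Terry-Luce. We write $A|S$ and $\pi|S$ for the restrictions to $S\subseteq V$.

\begin{prop}
Let $A$ have independent games, in which $u$ beats $v$ with probability $q_{uv}\in(0,1)$. The following are equivalent.
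\begin{enumerate}
\item[(a)] $A\sim\BTL(w)$ for some $w$.
\item[(b)] Some random permutation $\pi$ with $\Pr[u\prec_\pi v]=q_{uv}$ for all $u\ne v$ satisfies $\E f(r_{A|S})\le\E f(r_{\pi|S})$ for every $S\subseteq V$ and every pair-convex $f$ on $Z_{|S|}$.
\end{enumerate}
\end{prop}

\begin{proof}
Given (a), take $\pi\sim\PL(w)$ and apply Theorem~\ref{thm:main} on $S$.

Given (b), fix a triple $S=\{u,v,z\}$. For a tournament $B$ on $S$, let
$$g(B)=[u,v]_B+[v,z]_B+[z,u]_B-\tfrac32\ .$$
Reversing all edges negates $g$, and $g=\pm\frac32$ on the two cycles. The set $Z_3$ consists of the six rankings and the center $o$. Define $f=g$ on the rankings and $f(o)=0$. The only point of $Z_3$ that is the midpoint of two others is $o$, and those two are then mutually reverse rankings. So both $f$ and $-f$ are pair-convex, and (b) gives
$$\E g(\pi|S)=\E f(r_{A|S})=\E g(A|S)-\tfrac32\bigl(q_{uv}q_{vz}q_{zu}-q_{vu}q_{zv}q_{uz}\bigr)\ .$$
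The pairwise marginals agree, so $\E g(\pi|S)=\E g(A|S)$. Hence $q_{uv}q_{vz}q_{zu}=q_{vu}q_{zv}q_{uz}$. Put $a_1=1$ and $a_u=q_{u1}/q_{1u}$ for $u\ne1$. Taking $z=1$ gives $q_{uv}/q_{vu}=a_u/a_v$ for all $u\neq v$, which is (a).
\end{proof}

Two examples with $n=3$ show that the choice of ranking model also matters.

\paragraph{The variance inequality does not imply convex order.}
Let $w=0$. Give probability $\frac1{12}$ to each of the two rankings with item $1$ in the middle, and $\frac5{24}$ to each of the other four. All pairwise marginals are $\frac12$. Under $\BTL(0)$, each ranking has probability $\frac18$. The variance of $\pi's$ therefore exceeds that of $r_A's$ by
$$\frac{(s(1)-s(2))^2+(s(1)-s(3))^2}6-\frac{(s(2)-s(3))^2}{12}=\frac{(2s(1)-s(2)-s(3))^2}{12}\ge0\ .$$
However, there is a convex function that equals $1$ at any given ranking and $0$ on the rest of $Z_3$. Since $\frac1{12}<\frac18$, convex order fails.

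\paragraph{Other random utility models can fail even for variances.}
Give items $1,2,3$ independent utilities, uniform on $[1,2]$, $[\frac12,\frac32]$ and $[0,1]$. The only possible upsets are $2\prec1$ and $3\prec2$, each of probability $\frac18$. The position of item $3$ minus that of item $1$ equals $2$ minus the number of upsets. In the ranking the upsets exclude each other, and this difference has variance $\frac6{32}$. With independent games of the same marginals, it has variance $\frac7{32}$.

\section{Future Work}

Between the league and the race lie formats in which the players run independent Plackett-Luce heats, and every two players share exactly one heat. Applying Theorem~\ref{thm:main} within each heat shows that the league is the least of these formats in convex order. We do not know whether the single race is always the greatest. It is also open whether convex order holds for Gaussian utilities, and whether a rounding with the two properties of $\poprank$ can run in time nearly linear in the number of games.

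\begin{thebibliography}{99}

\bibitem{Ailon} N.~Ailon. Improved bounds for online learning over the permutahedron and other ranking polytopes. In \emph{AISTATS}, pages 29--37, 2014. See also arXiv:1308.6797.

\bibitem{AHT} N.~Ailon, K.~Hatano and E.~Takimoto. Bandit online optimization over the permutahedron. arXiv:1312.1530, 2013. Also in \emph{ALT}, 2014.

\bibitem{AK} D.~J. Aldous and B.~Kolesnik. To stay discovered: On tournament mean score sequences and the Bradley--Terry model. arXiv:1811.06662, 2018.

\bibitem{CBL} N.~Cesa-Bianchi and G.~Lugosi. Combinatorial bandits. \emph{J. Comput. Syst. Sci.}, 78(5):1404--1422, 2012.

\bibitem{REGK} S.~de Rooij, T.~van Erven, P.~D. Gr\"unwald and W.~M. Koolen. Follow the leader if you can, hedge if you must. \emph{J. Mach. Learn. Res.}, 15:1281--1316, 2014.

\bibitem{FKT} D.~Fotakis, A.~Kalavasis and C.~Tzamos. Perfect sampling from pairwise comparisons. arXiv:2211.12868, 2022.

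\bibitem{GJT} G.~Guo, N.~Juillet and W.~Tang. The football model, stochastic ordering and martingale transport. arXiv:2503.07145, 2025.

\bibitem{GJL} H.~Guo, M.~Jerrum and J.~Liu. Uniform sampling through the Lov\'asz local lemma. \emph{J. ACM}, 66(3), 2019.

\bibitem{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{KBS} M.~G. Kendall and B.~Babington Smith. On the method of paired comparisons. \emph{Biometrika}, 31:324--345, 1940.

\bibitem{Landau} H.~G. Landau. On dominance relations and the structure of animal societies. III. The condition for a score structure. \emph{Bull. Math. Biophys.}, 15:143--148, 1953.

\bibitem{Marden} J.~I. Marden. \emph{Analyzing and Modeling Rank Data}. Chapman \& Hall, 1995.

\bibitem{Strassen} V.~Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.}, 36:423--439, 1965.

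\bibitem{Wilson} D.~B. Wilson. Generating random spanning trees more quickly than the cover time. In \emph{STOC}, pages 296--303, 1996.

\bibitem{YHKTT} S.~Yasutake, K.~Hatano, S.~Kijima, E.~Takimoto and M.~Takeda. Online linear optimization over permutations. In \emph{ISAAC}, pages 534--543, 2011.

\bibitem{Yellott} J.~I. Yellott. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. \emph{J. Math. Psych.}, 15:109--144, 1977.

\end{thebibliography}

\end{document}
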